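\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\title{A Sharp Threshold for the Distributed Reconfiguration\\ of Maximal Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{theorem-repeat}[1]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Theorem \ref{#1}. }]\em }{\end{trivlist}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}
\maketitle

\begin{abstract}
In \emph{distributed MIS reconfiguration}, a network has to find a schedule that leads from one given maximal independent set to another. Every set in the schedule must be independent and within distance $d$ of every node, and neighbors may not change in the same step. Censor-Hillel and Rabie showed that on connected graphs of diameter greater than $3$, the smallest radius that is always attainable is $d=4$. For bounded degrees, they showed that finding a constant-length schedule takes $\Theta(\log^* n)$ rounds of the LOCAL model for every fixed $d\ge4$. They left the complexity for arbitrary degrees open.

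We prove that for arbitrary degrees the complexity jumps between $d=5$ and $d=4$. For $d=5$, a constant-length schedule can be found deterministically in $O(\log^* n)$ rounds on every connected graph of diameter greater than $3$, which is optimal. For $d=4$, finding a schedule of length $\ell$ requires $\Omega(\log n/(\log \ell+\log\log n))$ rounds deterministically, and $\Omega(\log\log n/(\log\ell+\log\log\log n))$ rounds with randomization. In particular, deterministic constant-round algorithms need schedules of polynomial length.

For sufficiently large constant $\ell$, both lower bounds are tight up to a polynomial. On inputs in which the nodes outside the two given sets induce a forest, the entire deterministic tradeoff for $\ell\ge36$ is tight up to an additive $O(\log^*n)$.
\end{abstract}

\section{Introduction}

Suppose that a network is monitored by the nodes of a maximal independent set (MIS) $\alpha$, and that this duty has to be handed over to another MIS $\beta$. The handover proceeds in steps. Two neighbors must never be on duty together, and they must not change their status in the same step. Meanwhile, every node should always have a monitor within distance $d$. We call the resulting sequence of sets a \emph{$d$-schedule}. The nodes have to compute it by exchanging messages, so three quantities compete: the covering radius $d$, the length of the schedule, and the number of communication rounds.

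This problem is due to Censor-Hillel and Rabie~\cite{CR}. Call an input \emph{admissible} if its graph is connected and has diameter greater than $3$. They proved that $3$-schedules need not exist, whereas every admissible input has a $4$-schedule of constant length. Their algorithm computes fresh maximal independent sets and ruling sets in auxiliary graphs. For bounded degrees this takes $O(\log^*n)$ rounds, and they showed that no larger constant radius allows a faster algorithm. Their main open question was the complexity in general graphs, and their stated aim was to determine how length trades against rounds.

It is not clear what answer to expect. Computing an independent $d$-dominating set from scratch takes $\Omega(\log n/\log\log n)$ deterministic rounds for every constant $d$~\cite{BBKO}. This does not imply a bound for reconfiguration, where two maximal independent sets are part of the input. We show that the answer depends on the radius. With one hop more than the minimum, the degrees become irrelevant (Section~\ref{sec:upper}).

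\begin{theorem}\label{th:five}
For every admissible input, a $5$-schedule of length $24$ can be found deterministically in $O(\log^*n)$ rounds.
\end{theorem}

Our main result is that at the optimal radius nothing of this kind is possible, even with long schedules (Section~\ref{sec:lower}).

\begin{theorem}\label{th:lower}\textbf{(informal)}
Finding a $4$-schedule of length $\ell$ on all admissible inputs requires
\[
\Omega\Big(\frac{\log n}{\log\ell+\log\log n}\Big)\text{ deterministic rounds}\quad\text{and}\quad
\Omega\Big(\frac{\log\log n}{\log\ell+\log\log\log n}\Big)\text{ randomized rounds.}
\]
This holds even if the arboricity is $O(\ell)$ and the nodes outside $\alpha\cup\beta$ induce a forest.
\end{theorem}

Thus constant length costs $\Omega(\log n/\log\log n)$ deterministic rounds, and a constant number of deterministic rounds costs length $n^{\Omega(1)}$. The latter shows that the linear length obtained in $O(1)$ rounds in~\cite{CR} cannot be made subpolynomial.

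The algorithm of Theorem~\ref{th:five} needs its fifth hop in only one place. Repairing that place gives upper bounds to compare with Theorem~\ref{th:lower}. Let $\texttt{R24}$ be the deterministic complexity of finding an independent $4$-dominating set in a subgraph of the network.

\begin{theorem}\label{th:four}
For every admissible input, a $4$-schedule can be found
\begin{enumerate}
\item with length $36$, deterministically in $O(\texttt{R24}+\log^*n)$ rounds;
\item with length $54$, with high probability in $(\log\log n)^{O(1)}$ rounds;
\item with any prescribed length $\ell\ge36$, deterministically in $O\big(\frac{\log n}{\log\ell+\log\log n}+\log^*n\big)$ rounds, provided that the nodes outside $\alpha\cup\beta$ induce a forest.
\end{enumerate}
\end{theorem}

An MIS can be computed deterministically in $\widetilde O(\log^{5/3}n)$ rounds~\cite{GG}, and in $O(\log n/\log\log n)$ rounds if the arboricity is at most $\log^{1/3}n$~\cite{BE}. Together with the $\Omega(\log^*n)$ bound of~\cite{CR}, this gives the following picture.

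\begin{corollary}
Fix $\ell\ge54$ and $d\ge 4$, and consider finding a $d$-schedule of length $\ell$ on admissible inputs.
\begin{enumerate}
\item For $d\ge5$, the deterministic complexity is $\Theta(\log^*n)$.
\item For $d=4$, the deterministic complexity is $(\log n)^{\Theta(1)}$ and the randomized complexity is $(\log\log n)^{\Theta(1)}$. On graphs of arboricity at most $\log^{1/3}n$, the deterministic complexity is $\Theta(\log n/\log\log n)$.
\end{enumerate}
\end{corollary}

The upper bounds rest on a symmetry-breaking tool that may be useful elsewhere. A short schedule needs, near every node, a region that switches early and a region that switches late, and the two must not touch. Ruling sets provide such regions, but they are too expensive. It turns out that the regions can be found without them (Section~\ref{sec:split}).

\begin{theorem}\label{th:split}
In every connected graph that is not complete, two disjoint $3$-dominating sets with no edge between them can be found deterministically in $O(\log^*n)$ rounds.
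\end{theorem}

The obstacle in the lower bound is that an algorithm has many ways to keep a node covered, and it may choose a different way at each place. In our instances every gadget belongs to $\ell$ trees, and it can obtain cover through any one of them. We use a determinacy argument to remove this choice: there is a single tree in which the algorithm is forced to compute a properly $\ell$-colored $4$-dominating set. Round elimination then shows that it cannot do so quickly.

Finally, Section~\ref{sec:variants} briefly addresses the two other questions raised in~\cite{CR}, on token sliding and on general ruling sets.

\subsection{Related work}

\subparagraph{Distributed Reconfiguration.}
The area began with the work of Bonamy et al.\ on recoloring~\cite{BORSU}. Later work treats vertex covers~\cite{CMRT} and $(\Delta+1)$-colorings~\cite{BFHR}. For MIS reconfiguration with $d\ge4$, the only lower bound we know of is the $\Omega(\log^*n)$ bound of~\cite{CR}. Our algorithms keep the framework of that paper: the components of $\alpha\cup\beta$, the notion of an isolated component, switching layer by layer, and the temporary use of a node outside $\alpha\cup\beta$. What changes is the symmetry breaking.

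\subparagraph{Distributed Constructions.}
Theorem~\ref{th:split} is a relative of weak $2$-coloring~\cite{NS}, which asks for two disjoint dominating sets but lets them touch. Like the algorithm of Cole and Vishkin~\cite{CV}, ours repeatedly replaces numbers by bit positions. In terms of the maximum degree $\Delta$, Maus~\cite{Maus} gives $\texttt{R24}=O(\Delta^{1/3}+\log^*n)$. The formal version of Theorem~\ref{th:lower} excludes $o(\Delta^{1/4})+O(\log^*n)$ rounds for constant-length $4$-schedules.

\subparagraph{Distributed Lower Bounds.}
Lower bounds for ruling sets were proved by round elimination~\cite{Brandt} in~\cite{BBO,BBKO}. Balliu, Brandt, Kuhn and Olivetti~\cite{BBKO} also cover colored dominating sets. We cannot use their theorem as a black box, because our reduction only works for restricted identifier assignments. Section~\ref{sec:re} therefore gives a direct proof in our setting, based on their problem family. The games of Section~\ref{sec:game} originate in the work of Marks on Borel combinatorics~\cite{Marks}. Brandt et al.~\cite{BCGGRV} brought them to the LOCAL model, and introduced ID graphs for this purpose. We pass from deterministic to randomized algorithms as Chang, Kopelowitz and Pettie do~\cite{CKP}.

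\section{Preliminaries}

We use the LOCAL model~\cite{Linial}. The nodes know $n$ and have distinct identifiers bounded by a known polynomial in $n$. The output of a node after $T$ rounds is a function of its $T$-hop neighborhood. Randomized algorithms must succeed with probability at least $1-1/n$. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

For a node or a set $U$, we write $N^r[U]$ for the set of nodes within distance $r$ of $U$, and $N[U]=N^1[U]$. The set $U$ \emph{$r$-dominates} the nodes of $N^r[U]$, and it is \emph{$r$-dominating} if $N^r[U]=V$. An \emph{$(a,b)$-ruling set} is a $b$-dominating set whose nodes are at pairwise distance at least $a$.

An input is a graph $G=(V,E)$ with two MIS $\alpha$ and $\beta$. Following~\cite{CR}, we call the nodes outside $\alpha\cup\beta$ \emph{$\epsilon$-nodes}. Every $\epsilon$-node has a neighbor in $\alpha$ and a neighbor in $\beta$.

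\begin{definition}[\textbf{Schedules}~\cite{CR}]\label{def:schedule}
A \emph{$d$-schedule} of length $\ell$ is a sequence $S_0,\dots,S_\ell$ of node sets such that
\begin{enumerate}
\item $S_0=\alpha$ and $S_\ell=\beta$,
\item every $S_t$ is independent and $d$-dominating, and
\item every symmetric difference $S_{t-1}\oplus S_t$ is independent.
\end{enumerate}
Each node has to output the indices of the sets that contain it.
\end{definition}

A shorter schedule can be padded with copies of $\beta$. We use two observations throughout. First, the independence requirements in (2) and (3) together say exactly that every union $S_{t-1}\cup S_t$ is independent. Second, a set that $3$-dominates all of $\alpha$, or all of $\beta$, is $4$-dominating.

Suppose that every node of a graph points to at most one other node, and that these pointers are all the edges. Then a proper $3$-coloring, and from it a maximal matching, can be computed in $O(\log^*n)$ rounds~\cite{CV,GPS}.

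\section{Two separated dominating sets in $O(\log^*n)$ rounds}\label{sec:split}

In this section we prove Theorem~\ref{th:split}. The algorithm maintains a family $Z_0,\dots,Z_{L-1}$ of node sets, and each node knows which of them contain it. A node is a \emph{witness} if it is at distance exactly $2$ from some $Z_t$. A witness is thus close to both $Z_t$ and $V\setminus N[Z_t]$, and these two sets do not touch. We shrink the family to a single set while keeping a witness near every node.

For a witness $v$, let $m(v)$ be the least $t$ with $\dist(v,Z_t)=2$. For every other node let $m(v)=L$. A node $u$ is a \emph{local minimum} of a function $f$ if $f(u)\le f(w)$ for all $w\in N^3[u]$. A \emph{leader} is a witness that is a local minimum of $m$. Each leader $w$ picks a node $z(w)\in Z_{m(w)}$ at distance $2$ from it. Let $Z_*$ be the set of picked nodes.

\begin{lemma}\label{lem:leader}
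Every leader is at distance exactly $2$ from $Z_*$.
\end{lemma}
\begin{proof}
A leader $w$ is at distance $2$ from $z(w)$. Suppose that $\dist(w,z(w'))\le1$ for a leader $w'$. Then $\dist(w,w')\le3$, so $m(w)=m(w')$. Hence $z(w')\in Z_{m(w)}$, which contradicts $\dist(w,Z_{m(w)})=2$.
\end{proof}

Leaders may be far away from a given witness. To make up for this, we also take the local minima of all truncations of $m$. Let $p=\lfloor\log L\rfloor+1$. For $0\le s\le p$, let $m_s=\lfloor m/2^s\rfloor$, and let $Z'_s$ be the set of local minima of $m_s$. Since $m_p$ is identically zero, $Z'_p=V$. The new family is $Z'_0,\dots,Z'_{p-1},Z_*$. It has $\lfloor\log L\rfloor+2$ members, and it can be computed in $O(1)$ rounds.

\begin{lemma}\label{lem:shrink}
Every witness of the old family is within distance $5$ of a witness of the new family.
\end{lemma}
\begin{proof}
Let $v$ be an old witness, and suppose that $U=N^5[v]$ contains no new witness. We show that $U\subseteq N[Z'_s]$ for $s=p,p-1,\dots,0$. This is trivial for $s=p$.

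Assume that it holds for some $s\ge1$, and choose $u_w\in Z'_s\cap N[w]$ for each $w\in U$. If $w,w'\in U$ are adjacent, then $u_w$ and $u_{w'}$ are local minima of $m_s$ at distance at most $3$, so they have the same value. As $U$ is connected, all $u_w$ have the same value $m_s(u_w)=q$. Every node of $N^7[v]$ is within distance $3$ of some $u_w$. Therefore $m_s\ge q$, and so $m_{s-1}\ge2q$, on all of $N^7[v]$.

Now $m_{s-1}(u_v)\le2q+1$. If $u_v$ is not a local minimum of $m_{s-1}$, then some $u'\in N^4[v]$ has $m_{s-1}(u')=2q$, and $u'$ is a local minimum. In both cases $Z'_{s-1}$ meets $U$. Since $U$ is connected and has no node at distance exactly $2$ from $Z'_{s-1}$, it follows that $U\subseteq N[Z'_{s-1}]$. This completes the induction.

For $s=0$ we obtain a local minimum $u\in N[v]$ of $m$. It satisfies $m(u)\le m(v)<L$, so it is a leader. By Lemma~\ref{lem:leader} it is a new witness, a contradiction.
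\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:split}}]
Initially, let $Z_t$ consist of the node with identifier $t$, if there is one. A node is then a witness unless it is adjacent to all other nodes. The graph is not complete, so the witnesses form a $1$-dominating set.

After $O(\log^*n)$ applications of Lemma~\ref{lem:shrink} we have $L\le4$, and every node is within distance $O(\log^*n)$ of a witness. A witness that is not a leader has a witness of smaller value within distance $3$. Hence every witness is now within distance $9$ of a leader. Form the set $Z_*$ of this last family, and put
\[
B_0=V\setminus N[Z_*],\qquad A_0=V\setminus N[B_0]\supseteq Z_*,\qquad M=V\setminus(A_0\cup B_0).
\]
By Lemma~\ref{lem:leader}, $A_0$ and $B_0$ are both $O(\log^*n)$-dominating. They are disjoint and non-adjacent, so $M$ separates them and is $O(\log^*n)$-dominating as well. Every node of $M$ has a neighbor in $B_0$ and a neighbor in $Z_*\subseteq A_0$.

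Let $g(v)=-\dist(v,M)$ for $v\in A_0$, and $g(v)=\dist(v,M)$ otherwise. Computing $g$ takes $O(\log^*n)$ rounds. The output is
\[
A=\{v: g(v)\equiv1 \pmod 4\},\qquad B=\{v: g(v)\equiv-1\pmod 4\}.
\]
Along an edge, $g$ changes by at most $1$, so $A$ and $B$ are non-adjacent. A node with $|g(v)|\le1$ has both values $1$ and $-1$ within distance $2$. From any other node, follow a shortest path to $M$ and then one more edge to the opposite side. The first four nodes of this path have four consecutive values of $g$. Hence $A$ and $B$ are $3$-dominating.
\end{proof}

\section{Finding short MIS reconfiguration schedules}\label{sec:upper}

Fix an admissible input. A \emph{component} is a connected component of $G[\alpha\cup\beta]$. Each node of $\alpha\cap\beta$ is a component by itself. We call it \emph{fixed} and keep it in every set of the schedule. Any other component $K$ is bipartite, with nonempty sides $\alpha\cap K$ and $\beta\cap K$. It is a \emph{biclique} if it is complete bipartite, and \emph{flexible} otherwise. A biclique is \emph{isolated} if no node is adjacent both to it and to another component.

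Let $S$ be the current set. A component $K$ is \emph{old} if $S\cap K=\alpha\cap K$, and \emph{new} if $S\cap K=\beta\cap K$. A fixed component is both. A component that is old or new is \emph{at rest}, and then $S$ $1$-dominates it. To \emph{update} $K$ means to remove $\alpha\cap K$ in one step and to add $\beta\cap K$ in the next.

The schedule treats the isolated bicliques first and all other components afterwards. We begin with the second part, which never uses $\epsilon$-nodes. There, independence can be checked within each component.

\subsection{Flexible components}

\begin{lemma}\label{lem:flexible}
In $O(\log^*n)$ rounds, every flexible component $K$ can compute subsets $U_0=\alpha\cap K,U_1,\dots,U_{10}=\beta\cap K$ of $K$ whose consecutive unions are independent, such that each of $U_0,\dots,U_5$ $3$-dominates $\beta\cap K$ and each of $U_5,\dots,U_{10}$ $3$-dominates $\alpha\cap K$.
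\end{lemma}
\begin{proof}
In this proof all sets and distances are taken inside $K$. We first find non-adjacent $10$-dominating sets $A\subseteq\alpha$ and $B\subseteq\beta$. The nodes can tell in $O(1)$ rounds whether $K$ has diameter at most $3$. If so, one non-adjacent pair $a\in\alpha$, $b\in\beta$ suffices. Otherwise the power graph $K^3$ is not complete, and applying Theorem~\ref{th:split} to it gives two sets $A_1,B_1$ that are $9$-dominating in $K$ and at distance at least $4$. Take $A=\alpha\cap N[A_1]$ and $B=\beta\cap N[B_1]$.

Enlarge $B$ to $\beta\setminus N[A]$, and then enlarge $A$ to $\alpha\setminus N[B]$. Now $\gamma=A\cup B$ is an MIS of $K$. Let $h(v)=\dist(v,A)\le10$. It is even on $\alpha$ and odd on $\beta$. For $t\in\{9,7,5,3\}$ define
\[
W_t=\{a\in\alpha: h(a)\le t-3\}\cup\{b\in\beta: h(b)\ge t+2\},
\]
and let $(U_0,\dots,U_5)=(\alpha,W_9,W_7,W_5,W_3,\gamma)$.

We have $W_9\subseteq\alpha$ and $W_3\subseteq\gamma$. In $W_t\cup W_{t-2}$, the $\alpha$-nodes have $h\le t-3$ and the $\beta$-nodes have $h\ge t$. Thus all consecutive unions are independent. A $\beta$-node outside $W_t$ has $h\le t$, so a shortest path from it to $A$ enters $W_t$ within three edges. The sets $U_{10},U_9,\dots,U_5=\gamma$ are constructed in the same way, with the roles of $(\alpha,A)$ and $(\beta,B)$ exchanged.
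\end{proof}

\subsection{Non-isolated bicliques}

For distinct components, write $K\to K'$ if some $\epsilon$-node has a neighbor in $\beta\cap K$ and a neighbor in $\alpha\cap K'$. Such an arc can be used in two ways:
\begin{itemize}
\item[(i)] if $K$ is a biclique and $K'$ is old, then $S$ $3$-dominates $\alpha\cap K$;
\item[(ii)] if $K'$ is a biclique and $K$ is new, then $S$ $3$-dominates $\beta\cap K'$.
\end{itemize}
Every non-isolated biclique $K$ lies on an arc. Indeed, let $e$ be an $\epsilon$-node with a neighbor in $K$ and a neighbor in another component $K'$. By symmetry, assume that the former is in $\beta$. If $e$ has an $\alpha$-neighbor outside $K$, an arc leaves $K$. Otherwise $e$ has an $\alpha$-neighbor in $K$ and a $\beta$-neighbor in $K'$, so $K'\to K$.

\begin{lemma}\label{lem:rest}
Suppose that $S\subseteq\alpha\cup\beta$, that all isolated bicliques are new, and that all other components are old. Then $\beta$ can be reached in $18$ steps through $4$-dominating sets, and these steps can be found in $O(\log^*n)$ rounds.
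\end{lemma}
\begin{proof}
Each non-isolated biclique $K$ points to a component $\pi(K)$ with which it shares an arc. Note that $\pi(K)$ is not an isolated biclique. Compute a maximal matching among the pointers that join two bicliques. Bicliques have diameter at most $2$, so this takes $O(\log^*n)$ rounds. Fix one arc for each matched pair. If $K$ is unmatched, then $\pi(K)$ is matched, flexible or fixed. The schedule has five parts.
\begin{enumerate}
\item Update the unmatched non-isolated bicliques $K$ with $K\to\pi(K)$.
\item Update the tails of the matched pairs.
\item Update the heads of the matched pairs.
\item Run the ten steps of Lemma~\ref{lem:flexible} in all flexible components in parallel.
\item Update the remaining non-isolated bicliques. Each of them satisfies $\pi(K)\to K$.
\end{enumerate}
In every part, the components that do not take part are at rest. By (i), all of $\alpha$ is $3$-dominated during parts 1 and 2. By (ii), all of $\beta$ is $3$-dominated during parts 3 and 5. In part 4, all of $\beta$ is $3$-dominated during the first half, and all of $\alpha$ during the second. Hence every set is $4$-dominating.
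\end{proof}

\subsection{Isolated bicliques}

The $\epsilon$-neighbors of an isolated biclique $K$ are its \emph{ports}, and $K$ together with its ports is its \emph{cell}. Distinct cells are disjoint. Each port has neighbors on both sides of $K$, so any two nodes of a cell are within distance $3$. A port is \emph{exposed} if it has a non-neighbor on each side of $K$.

Since the input is admissible, some edge leaves the cell of $K$. Every such edge joins two $\epsilon$-nodes. Fix one, $u_Ku'_K$, where $u_K$ is a port of $K$. If $u'_K$ is a port of another isolated biclique, let $K$ point to that biclique. A coloring of the isolated bicliques is \emph{good} if it is proper on these pointers. A good $3$-coloring can be found in $O(\log^*n)$ rounds. Ports and cells inherit the color of their biclique.

\begin{lemma}\label{lem:isolated}
Given a good coloring with $q$ colors, one can start from $\alpha$ and make all isolated bicliques new, with all other components staying old and no $\epsilon$-node in the final set,
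\begin{enumerate}
\item in $2q$ steps through $5$-dominating sets;
\item in $6q$ steps through $4$-dominating sets, if for each color $c$ we are given an independent set $R_c$ of exposed ports of color $c$, such that every exposed port of color $c$ is within distance $4$ of $R_c$ or is adjacent to a port of another color.
\end{enumerate}
The steps can be found in $O(1)$ rounds.
\end{lemma}
\begin{proof}
We process the colors one after another. While color $c$ is processed, all components other than the isolated bicliques of color $c$ are at rest. So every node outside the cells of color $c$ is within distance $2$ of $S$.

Let $K$ have color $c$. If $u'_K$ is a port, its biclique is at rest, and $u'_K$ has neighbors on both of its sides. Otherwise the $\alpha$-neighbors of $u'_K$ lie in old components. In both cases $u'_K$ has a neighbor in $S$, so $\dist(u_K,S)\le2$. Hence the whole cell is within distance $5$ of $S$. Simply updating the bicliques of color $c$ therefore proves (1).

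The nodes of $K$ are within distance $2$ of $u_K$. So are the ports that are not exposed, as each of them is adjacent to an entire side of $K$. For (2), it thus remains to cover the exposed ports. Let $R$ be the part of $R_c$ in the cell of $K$. If $R\neq\emptyset$, choose $p\in R$ and non-neighbors $a\in\alpha\cap K$ and $b\in\beta\cap K$ of $p$. The part of $S$ inside the cell evolves as follows.
\[
\begin{array}{llllllll}
R\ne\emptyset:\quad&\alpha\cap K,&\{a\},&\{p\},&R,&\{p\},&\{b\},&\beta\cap K;\\
R=\emptyset:\quad&\alpha\cap K,&\alpha\cap K,&\alpha\cap K,&\emptyset,&\beta\cap K,&\beta\cap K,&\beta\cap K.
\end{array}
\]
Consecutive unions are independent inside each cell. They are independent in $G$ too, because the only $\epsilon$-nodes in use belong to $R_c$. A cell that meets $S$ is $3$-dominated. A cell can miss $S$ only after the third step. At that time $R_c\subseteq S$, and every port of another color has a neighbor in $S$. So all exposed ports of color $c$ are $4$-dominated.
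\end{proof}

\subsection{Completing the proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:five}}]
Apply Lemma~\ref{lem:isolated}(1) to a good $3$-coloring, and then Lemma~\ref{lem:rest}. The length is $6+18=24$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:four}}]
Lemmas~\ref{lem:isolated}(2) and~\ref{lem:rest} give length $6q+18$, so it suffices to supply the coloring and the sets $R_c$. In each case we start from a good $3$-coloring. Any refinement of it is good.

(1) Let $R_c$ be a $(2,4)$-ruling set of the subgraph induced by the exposed ports of color $c$.

(2) Refine the coloring by one random bit per biclique, so that $q=6$. Call an exposed port \emph{light} if it has neighbors in fewer than $3\log n$ other cells. With probability at least $1-n^{-2}$, every exposed port that is not light is adjacent to a port of another color. Each cell with a light port selects one. The selected ports induce a graph of maximum degree less than $3\log n$. Let $R_c$ be an MIS of the subgraph induced by the selected ports of color $c$. An MIS can be found with high probability in $O(\log\Delta)+(\log\log n)^{O(1)}$ rounds~\cite{Ghaffari,RG}. Every light port is within distance $3$ of the selected port of its cell, and hence within distance $4$ of $R_c$.

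(3) We may assume that $n$ is large. In a forest, an MIS can be found in $O(\log n/\log\log n)$ rounds, and a proper $O(k)$-coloring in $O(\log n/\log k+\log^*n)$ rounds for any $k\ge2$~\cite{BE}. If $\ell\le\log n$, the first bound and part (1) suffice. Otherwise, color the forest of $\epsilon$-nodes properly with at most $\ell/36$ colors. Each cell with an exposed port selects one and appends the color of that port to its own. The other cells append an arbitrary color. Then $q\le\ell/12$, so $6q+18\le\ell$. The selected ports of the cells of color $c$ are independent, and they serve as $R_c$.
\end{proof}

\section{Impossibility of fast reconfiguration with 4-domination}\label{sec:lower}

\begin{theorem-repeat}{th:lower}\textbf{(formal)}
There is an absolute constant $c$ such that the following holds for all $\ell\ge2$ and $T\ge1$. If a deterministic $T$-round algorithm finds a $4$-schedule of length $\ell$ on every admissible $n$-node input, then $n\le(\ell T)^{cT}$. If a randomized $T$-round algorithm does so, then $\log n\le(\ell T)^{cT}$. This holds even for inputs with identifiers $1,\dots,n$, arboricity $O(\ell)$ and maximum degree $O(\ell T^4)$, in which the $\epsilon$-nodes induce a forest.
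\end{theorem-repeat}

Taking logarithms gives the bounds stated in the introduction. We use the parameters
\[
\delta=\ell\binom{T+8}{4},\qquad q=\ell\delta,\qquad \kappa=2\ell\delta(\delta+2),\qquad g=2T+10,\qquad M=(16q\kappa^2)^{g+1},\qquad \sigma=\frac{M}{2\kappa}.
\]
Note that $M=(\ell T)^{O(T)}$. Suppose that an algorithm as in the theorem exists, where $n\ge3\ell M+2$ in the deterministic case and $n>M^M$ in the randomized case. It suffices to derive a contradiction.

\subsection{The instances}

An edge \emph{type} is a pair $(j,i)\in[\ell]\times[\delta]$, and $j$ is its \emph{direction}. Identifiers will be drawn from an ID graph in the sense of~\cite{BCGGRV}. We include its construction because our parameters are not constants.

\begin{lemma}\label{lem:id}
There is a simple graph $\Gamma$, each edge of which has one of the $q$ types, such that
\begin{enumerate}
\item $\Gamma$ has between $M/4$ and $M$ vertices, and no cycle of length at most $g$;
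\item every set of at least $\sigma$ vertices spans an edge of every type;
\item every vertex is incident to an edge of every type.
\end{enumerate}
Moreover, given any vertex set and any $r$ types, one can delete at most $r\sigma$ of its vertices so that every remaining vertex is joined to a remaining vertex by an edge of each of these types.
\end{lemma}
\begin{proof}
The last claim follows from (2) alone. Repeatedly delete a vertex that lacks one of the $r$ types in the current set. The vertices deleted on account of a given type span no edge of that type, so there are fewer than $\sigma$ of them.

Take $M$ vertices and let $p=16\kappa^2/M$. Independently for each pair, insert an edge with probability $qp$ and give it a uniformly random type. Property (2) fails with probability at most
\[
q\,2^M(1-p)^{\binom{\sigma}{2}}\le q\,2^Me^{-p\sigma^2/4}=q\,(2/e)^M<1/2.
\]
The expected number of cycles of length at most $g$ is at most $\sum_{i=3}^g(Mqp)^i/(2i)\le(16q\kappa^2)^g\le M/4$. So some outcome satisfies (2) and has at most $M/2$ such cycles. Delete a vertex from each of them. Then delete at most $q\sigma\le M/4$ further vertices to obtain (3).
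\end{proof}

Let $\TT$ be the infinite tree in which every vertex has exactly one edge of each type. A \emph{labeling} of $\TT$, or of a subtree, is a map to $V(\Gamma)$ that sends each edge to an edge of the same type. By (3), every labeling of a subtree extends to $\TT$. Consecutive edges of a path have different types, so a labeling sends paths to non-backtracking walks. By (1), it is injective on every ball of radius $T+5$.

A \emph{rule of radius $t$} is a function, the same at all vertices, that computes the output of a vertex $v$ from the labels in $N^t[v]$. Here the vertices of $N^t[v]$ are addressed by the sequences of types that lead to them from $v$.

We obtain a graph $G_\TT$ by replacing each vertex $v$ of $\TT$ with a \emph{gadget}. The gadget consists of a complete bipartite graph between $\alpha$-nodes $a_1(v),\dots,a_\ell(v)$ and $\beta$-nodes $b_1(v),\dots,b_\ell(v)$, and of $\epsilon$-nodes $e_1(v),\dots,e_\ell(v)$, its ports. The port $e_j(v)$ is adjacent to $a_j(v)$ and $b_j(v)$. Each edge $uv$ of direction $j$ in $\TT$ becomes the edge $e_j(u)e_j(v)$. Both $\alpha$ and $\beta$ are maximal independent sets, and distinct ports of a gadget are at distance $3$.

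\begin{lemma}\label{lem:rule}
There is a rule of radius $T$ that produces, from every labeling of $\TT$, a $4$-schedule of length $\ell$ in $G_\TT$. The output of a vertex is the restriction of the schedule to its gadget.
\end{lemma}
\begin{proof}
Number the vertices of $\Gamma$ from $1$, and number the nodes of every gadget from $1$ to $3\ell$ in the same way. Give node $r$ of a gadget with label $x$ the identifier $3\ell(x-1)+r$. Any local numbering of incident edges is also chosen in the same way in all gadgets.

From a labeled ball $N^{T+5}[v]$ we build a finite input. Keep the gadgets of the ball. They have at most $3\ell M\le n-2$ nodes, with distinct identifiers. To a port of an outermost gadget attach a path that alternates between $\alpha$ and $\beta$, brings the number of nodes to $n$, and carries the unused identifiers in $[n]$. This input is admissible and has all the properties listed in the theorem.

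The ball has at most $M$ vertices, so we obtain at most $M^M$ inputs. If the algorithm is randomized, then $n>M^M$. By a union bound, we can then fix a random string for each identifier so that the algorithm succeeds on all these inputs. We may therefore treat it as deterministic.

Run the algorithm on $G_\TT$. This is a rule of radius $T$. The gadgets of $N^4[v]$ give the same outputs as in the finite input built from $N^{T+5}[v]$. These outputs decide whether Definition~\ref{def:schedule} is satisfied at the nodes and edges that meet the gadget of $v$. Hence it is satisfied everywhere.
\end{proof}

\subsection{Forcing a single direction}\label{sec:game}

Fix a labeling of $\TT$, and let $S_0,\dots,S_\ell$ be the resulting schedule. Let $\tau(v)\in[\ell]$ be the first time at which the set contains no $\alpha$-node of the gadget of $v$. Since $S_{\tau(v)-1}\cup S_{\tau(v)}$ is independent, $S_{\tau(v)}$ contains no $\beta$-node of this gadget either.

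We say that $v$ \emph{uses} direction $j$ if $S_{\tau(v)}$ contains $e_j(v)$ or a port adjacent to $e_j(v)$. The \emph{class} of $v$ is the least direction that $v$ uses. If $v$ uses none, its class is $\tau(v)$. Thus directions and times share the range $[\ell]$, and the class is computed by a rule of radius $T+1$.

A \emph{$j$-tree} is a connected component of the edges of direction $j$ in $\TT$. It is a $\delta$-regular tree. A vertex $v$ of a $j$-tree is \emph{colored} if $e_j(v)$ belongs to some $S_t$, and its color is the least such $t$. This is a proper partial coloring of the $j$-tree with colors in $[\ell]$, because each $S_t$ is independent.

\begin{lemma}\label{lem:class}
If all vertices of a $j$-tree $H$ have class $j$, then its colored vertices form a $4$-dominating set of $H$.
\end{lemma}
\begin{proof}
Let $v\in H$. A path from $e_j(v)$ needs three edges inside a gadget before it can take an edge of another direction. So every node within distance $4$ of $e_j(v)$ is
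\begin{itemize}
\item[(a)] a port $e_j(u)$, where $u\in H$ and $\dist(u,v)\le4$, or
\item[(b)] a node in the gadget of some $u\in H$ with $\dist(u,v)\le3$, or
\item[(c)] a port adjacent to a port of $v$.
\end{itemize}
Suppose that no vertex of $H$ within distance $4$ of $v$ is colored. Then no node of kind (a) occurs in the schedule. Hence no $u\in H$ with $\dist(u,v)\le3$ uses direction $j$. As such a vertex $u$ has class $j$, it uses no direction at all, and $\tau(u)=j$. Therefore $S_j$ contains no node of kind (b) or (c) either. So $S_j$ does not $4$-dominate $e_j(v)$, a contradiction.
\end{proof}

Next we show that, for one direction $j$, the rest of $\TT$ can be labeled locally so that Lemma~\ref{lem:class} applies.

\begin{lemma}\label{lem:game}
There are a direction $j$ and a set $X\subseteq V(\Gamma)$ with the following properties.
\begin{enumerate}
\item $|X|\ge\delta(\delta+1)\sigma$, and for each $i\in[\delta]$, every vertex of $X$ has an edge of type $(j,i)$ inside $X$.
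\item Some rule of radius $T$ on a $j$-tree $H$ computes, from every labeling of $H$ with labels in $X$, a $4$-dominating set of $H$ that is properly colored with $\ell$ colors.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in V(\Gamma)$ and $j\in[\ell]$, consider the following game $(x,j)$. A root $o\in\TT$ has label $x$, and Alice and Bob extend this to a labeling of $N^{T+1}[o]$. Bob owns the vertices whose path from $o$ starts in direction $j$, and Alice owns the others. In round $s=1,\dots,T+1$, first Bob and then Alice label their vertices at distance $s$ from $o$. Alice wins if $o$ gets class $j$. The game is finite, so one of the players has a winning strategy.

For every $x$, Alice wins some game $(x,j)$. Otherwise, take a winning strategy of Bob for each $j$. These strategies control disjoint sets of vertices, which together cover $N^{T+1}[o]\setminus\{o\}$. Their moves in round $s$ depend only on the labels at distance less than $s$. So we can run all of them at once, each regarding the moves of the others as those of Alice. The class of $o$ then differs from every $j\in[\ell]$, which is impossible.

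Hence there is a $j$ such that Alice wins $(x,j)$ for at least $M/(4\ell)=\delta(\delta+2)\sigma$ labels $x$. Fix a winning strategy for each of these labels. By Lemma~\ref{lem:id}, deleting at most $\delta\sigma$ of them leaves a set $X$ that satisfies (1).

Let $\psi$ be a labeling of a $j$-tree $H$ with labels in $X$. Every vertex of $\TT$ outside $H$ has a unique closest vertex $y\in H$. We say that it lies \emph{below} $y$, at depth equal to its distance from $y$. The vertices below $y$ are exactly those that Alice owns when $y$ is the root. Let every $y\in H$ play Alice's strategy for $(\psi(y),j)$, with root $y$, all at the same time. In round $s$, the vertex $y$ labels the vertices at depth $s$ below it.

This is well defined. Each of Bob's vertices within distance $s$ of $y$ lies in $H$, or lies below another $y'\in H$ at depth at most $s-\dist(y,y')<s$. So it has a label before round $s$, and $y$ treats this label as part of Bob's moves. The same observation shows, by induction on $s$, that the labels in the ball $N^s[y]$ of $\TT$ are a function of the restriction of $\psi$ to $H\cap N^s[y]$. This function does not depend on $y$.

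After round $T+1$, extend the labeling arbitrarily to $\TT$. Every $y\in H$ has won its game, and so has class $j$. By Lemma~\ref{lem:class}, the colored vertices are $4$-dominating in $H$. Whether $y$ is colored, and with which color, depends only on the labels in $N^T[y]$. Hence it depends only on the restriction of $\psi$ to $H\cap N^T[y]$.
\end{proof}

\subsection{Round elimination}\label{sec:re}

From now on we consider only $H$ and its labelings with labels in $X$. By Lemma~\ref{lem:game}(1), every such labeling of a subtree extends to $H$. We refer to the edge of type $(j,i)$ at a vertex as its edge $i$.

The following problems are adapted from~\cite{BBKO}. A \emph{palette} is a finite set $C$ of colors, each with a level $\lambda(c)\in\{0,\dots,4\}$. In the problem $\Pi(C)$, every vertex chooses a level $h\in\{0,\dots,4\}$ and puts a \emph{mark} on each of its $\delta$ edges, in one of two ways.
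\begin{itemize}
\item \emph{Pointer output}, allowed if $h\ge1$. One edge gets the pointer $P_h$, and the others get $(h,\emptyset)$.
\item \emph{Color output}. The vertex chooses a nonempty set $Q\subseteq C$ of colors of level at most $h$. Fewer than $|Q|$ edges get $(0,\emptyset)$, and the others get $(h,Q)$.
\end{itemize}
The marks $P_h$ and $(h,Q)$ have level $h$, and $(h,Q)$ \emph{contains} the colors in $Q$. Two marks \emph{conflict} if they contain a common color, or if one is $P_h$ and the other has level at least $h$. In particular, any two pointers conflict. The two marks on an edge must not conflict.

Given $C$, let $C'=\{(c,k): c\in C,\ \lambda(c)\le k\le4\}$, where $(c,k)$ has level $k$.

\begin{lemma}\label{lem:re}
If a rule of radius $t\ge1$ solves $\Pi(C)$, then a rule of radius $t-1$ solves $\Pi(C')$.
\end{lemma}
\begin{proof}
Fix the labels in $N^{t-1}[v]$. An \emph{extension} at edge $i$ is a valid way to label the vertices at distance $t$ from $v$ behind that edge. Extensions at different edges can be combined freely. An extension at $i$ \emph{permits} a mark if, for some extensions at the other edges, the given rule makes $v$ put this mark on edge $i$.

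Consider an edge $uv$ in a labeling of $H$, and the extensions that $u$ and $v$ actually have at this edge. A mark permitted for $u$ never conflicts with a mark permitted for $v$. Indeed, the other extensions of $v$ lie outside $N^t[u]$ and vice versa, so both marks occur together in a single labeling.

We call an edge $i$ of $v$
\begin{itemize}
\item \emph{$k$-high} if every extension at $i$ permits a pointer or a mark of level at least $k$;
\item \emph{$k$-pointing} if every extension at $i$ permits a pointer of level at most $k$;
\item \emph{$(c,k)$-safe} if it is $k$-high, and every extension at $i$ permits a mark containing $c$ or a pointer of level at most $k$.
\end{itemize}
These properties depend only on the labels in $N^{t-1}[v]$. In $\Pi(C')$, call the mark $P_k$ \emph{justified} on a $k$-pointing edge. Call $(h,Q)$ justified on an $h$-high edge that is safe for every color of $Q$. The mark $(0,\emptyset)$ is always justified.

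\medskip\noindent\textbf{Justified marks do not conflict.}
If an edge were $k$-pointing at one end and $k$-high at the other, two permitted marks would conflict. This excludes $P_k$ facing a justified mark of level at least $k$. Now suppose that an edge is $(c,k)$-safe at both ends. Both ends are $k$-high, so neither of the actual extensions permits a pointer of level at most $k$. Then both permit a mark containing $c$, which is again impossible.

It remains to show that $v$ always has an output whose marks are all justified. The new rule then takes the first such output in a fixed order. Suppose that there is none. We construct extensions for which the given rule has no valid output.

\medskip\noindent\textbf{An edge for each color.}
Join each color of $C'$ to the edges that are not safe for it. If a set $Q\subseteq C'$ were joined to fewer than $|Q|$ edges, it would give a justified color output, with $h$ the largest level in $Q$. So by Hall's theorem there is an injection $\mu:C'\to[\delta]$ such that $\mu(c,k')$ is never $(c,k')$-safe.

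Let $k\in\{0,\dots,4\}$ be the largest value such that all edges are $k$-high. No edge is $k$-pointing, as that would give a justified pointer output. Say that an extension \emph{excludes} $c\in C$ if it permits neither a mark containing $c$ nor a pointer of level at most $k$.

For $c\in C$, let $k_c=\max\{k,\lambda(c)\}$ and $i_c=\mu(c,k_c)$. These edges are distinct, and $i_c$ has an extension that excludes $c$. If $i_c$ is $k_c$-high, this holds because it is not $(c,k_c)$-safe. Otherwise $k_c=\lambda(c)$, and some extension permits no pointer and no mark of level at least $\lambda(c)$. That extension excludes $c$.

\medskip\noindent\textbf{An edge that limits the level.}
If $k<4$, choose an edge $i_0$ that is not $(k+1)$-high. We can arrange that $i_0\ne i_c$ whenever $\lambda(c)\le k$. Suppose that $i_0=i_c$ for such a color, and consider $i'=\mu(c,k+1)$, which differs from all the edges $i_{c'}$. If $i'$ is not $(k+1)$-high, use it as $i_0$. Otherwise it has an extension that excludes $c$, and we use it as $i_c$.

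At $i_0$, choose an extension that permits no pointer and no mark of level greater than $k$. If $i_0=i_c$ for some $c$, then $\lambda(c)>k$, so this extension excludes $c$.

\medskip\noindent\textbf{The contradiction.}
At every edge $i_c$ that has no extension yet, choose one that excludes $c$. At each remaining edge, choose one that permits no pointer of level at most $k$. Apply the given rule to the result. A pointer output would have level $h>k$. Then $k<4$, and the mark on $i_0$ would have level $h$, which is not permitted. In a color output with set $Q$, none of the $|Q|$ distinct edges $i_c$ with $c\in Q$ could carry $(h,Q)$. So neither kind of output is possible.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Let $C_0=[\ell]$, with all colors at level $0$. Lemma~\ref{lem:game} gives a rule of radius $T+4$ for $\Pi(C_0)$. A vertex of color $c$ puts $(0,\{c\})$ on all its edges. Any other vertex takes as its level its distance to the colored set, and points to a closer neighbor.

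Apply Lemma~\ref{lem:re} $T+4$ times. This yields a rule of radius $0$ for $\Pi(C)$, where $C$ consists of the tuples $(c,k_1,\dots,k_{T+4})$ with $c\in[\ell]$ and $0\le k_1\le\dots\le k_{T+4}\le4$. Thus $|C|=\ell\binom{T+8}{4}=\delta$.

The output of a vertex now depends only on its own label. Since $|C|\le\delta$, every output has an edge whose mark is a pointer or contains a color. For each $x\in X$, record such an edge $i$, together with the color or the fact that the mark is a pointer. There are at most $\delta(\delta+1)$ possible records, so at least $\sigma$ labels in $X$ have the same one. By Lemma~\ref{lem:id}(2), two of these labels are joined by an edge of type $(j,i)$. Put them on the ends of an edge of that type in $H$, and extend this to a labeling. The two marks on this edge conflict.

This contradiction shows that $n<3\ell M+2$ for deterministic algorithms, and $\log n\le M\log M$ for randomized ones. As $M=(\ell T)^{O(T)}$, the theorem follows.
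\end{proof}

\section{General ruling sets and token sliding}\label{sec:variants}

Censor-Hillel and Rabie also ask about the reconfiguration of $(a,b)$-ruling sets. Theorem~\ref{th:split} gives a fast algorithm for all $a$ and $b$, if the covering radius may grow to $O(a+b)$.

\begin{corollary}
Let $a\ge2$, and let $\alpha,\beta$ be $(a,b)$-ruling sets in a connected graph of diameter at least $a+2b$. In $O((a+b)\log^*n)$ deterministic rounds one can find a $(3a+7b)$-schedule of length $3$ from $\alpha$ to $\beta$ in which the nodes of each union $S_{t-1}\cup S_t$ are at pairwise distance at least $a$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:split} to $G^{a+2b-1}$. This gives two $(3a+6b)$-dominating sets $A,B$ of $G$ at distance at least $a+2b$. The sets $S_1=\alpha\cap N^b[A]$ and $S_2=\beta\cap N^b[B]$ are $(3a+7b)$-dominating, and they are at distance at least $a$ from each other.
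\end{proof}

Their remaining question is whether $3$-domination becomes efficiently attainable when membership may also slide along an edge. It does. We still forbid distinct moves of one step to be adjacent. That is, we replace condition (3) of Definition~\ref{def:schedule} by the requirement that $S_{t-1}\oplus S_t$ induces a graph of maximum degree at most $1$, whose edges are the slides. Let $\texttt{MIS}$ be the complexity of finding an MIS in graphs with at most $n^2$ nodes.

\begin{proposition}
With slides, every graph with two MIS $\alpha,\beta$ has a $3$-schedule of length $3$, which can be found in $O(\texttt{MIS})$ rounds.
\end{proposition}
\begin{proof}
Compute a maximal induced matching $F$ of $G[\alpha\cup\beta]$, which is an MIS in the square of its line graph. Let $F_\alpha$ and $F_\beta$ be its ends in $\alpha$ and $\beta$, and put
\[
S_1=(\alpha\setminus N[F_\beta])\cup F_\alpha,\qquad S_2=(\beta\setminus N[F_\alpha])\cup F_\beta.
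\]
Then $S_1$ $2$-dominates $\alpha$ and $S_2$ $2$-dominates $\beta$, so both sets are $3$-dominating. Consider an edge between $S_1$ and $S_2$. If neither end is matched, the edge could be added to $F$. If one end is matched, then so is the other, and the edge belongs to $F$. Hence the edges induced by $S_1\oplus S_2$ are exactly those of $F$.
\end{proof}

\section{Discussion and Open Questions}

The deterministic complexity of constant-length MIS reconfiguration on admissible inputs is now known exactly for every fixed radius $d\ge5$. For $d=4$, our bounds match on graphs of small arboricity, but in general graphs they match only up to a polynomial. By Theorem~\ref{th:four}, any faster algorithm for $(2,4)$-ruling sets narrows this gap. Are the two problems equivalent? Our reduction increases the size of the instance exponentially in the number of rounds, so it cannot transfer bounds above $\log n$.

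The tradeoff of Theorem~\ref{th:lower} is attained, up to $O(\log^*n)$ rounds, when the $\epsilon$-nodes induce a forest. Can a $4$-schedule of length $n^{\varepsilon}$ be found deterministically in $O(\log^*n)$ rounds on all admissible inputs, for every fixed $\varepsilon>0$?

Finally, slides make radius $3$ attainable. Does the threshold move with them, so that constant-length $3$-schedules with slides require $\Omega(\log n/\log\log n)$ deterministic rounds?

\end{document}
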